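\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\gm}{\overline{\varphi}}
\newcommand{\Crit}{\operatorname{Crit}}

\title{An Elementary Proof that Gaussian Mixture Densities \\ Have Finitely Many Critical Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using the Taylor series of the logarithm and one determinant, we give a short, self-contained proof that a finite Gaussian mixture with arbitrary covariance matrices has finitely many critical points. The proof needs neither analytic curve selection nor Ax's theorem.
\end{abstract}

\section{Introduction}

A standard model in clustering and density estimation is the Gaussian mixture density
\begin{align}
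\gm(\bm{x})
=
\sum_{i=1}^k \frac{w_i}{\sqrt{\det\bm{\Sigma}_i}}
\exp\Bigl(-\frac12(\bm{x}-\bm{\mu}_i)^\top\bm{\Sigma}_i^{-1}(\bm{x}-\bm{\mu}_i)\Bigr),
\qquad \bm{x}\in\mathbb{R}^d,
\label{eq:mixture}
\end{align}
with weights $w_i>0$, means $\bm{\mu}_i\in\mathbb{R}^d$, and covariance matrices $\bm{\Sigma}_i\succ0$.

Such a density may have more than $k$ modes~\citep{perpinan2003}, and it is not evident that it has only finitely many. Bounds were obtained for two components by \citet{ray2012} and for three homoscedastic components by \citet{okunokabata2026}, whereas the general bounds of \citet{amendola2019} and \citet{nguyen2026} take finiteness as a hypothesis.

Finiteness of the critical set was proved by \citet{wang2026} for homoscedastic mixtures, and then by \citet{okuno2026} and \citet{amendola2026} for all mixtures. These three proofs rest on the same two substantial theorems. Real-analytic curve selection~\citep{lojasiewicz1965} turns an infinite critical set into an arc of critical points, and the functional-transcendence theorem of \citet{ax1971} rules out the arc.

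\subsection{Main result}

Our aim is to prove the general statement without either theorem.

\begin{theorem}[\citealp{okuno2026,amendola2026}]
\label{thm:main}
For all $d,k\in\mathbb{N}$ and every density \eqref{eq:mixture}, the critical set
\[
\Crit(\gm)=\{\bm{x}\in\mathbb{R}^d:\nabla\gm(\bm{x})=\bm{0}\}
\]
is finite. In particular, the set of modes of $\gm$ is finite.
\end{theorem}

The idea is arithmetic. The critical equations can be written using polynomials and the series $-\log(1-y)=\sum_{n\ge1}y^n/n$. The polynomials have finitely many coefficients, while every prime occurs as a denominator of the series. For a large prime $p$, a rescaling therefore singles out the term $y^p/p$, and linear algebra finishes the proof. Apart from calculus and linear algebra, we use only basic facts about rings.

\begin{remark}
The first equation in \eqref{eq:system} below is a form of the ridgeline equation of \citet{ray2005}, which also underlies the three earlier proofs. Exploiting the denominators of the logarithmic series goes back to \citet{eisenstein1852}. Choosing a prime adapted to finitely many given numbers is a device of \citet{lech1953} and \citet{cassels1976}, and controlling zeros by a $p$-adically dominant term is the idea of \citet{strassmann1928} and of Skolem's method. Our last step is a direct version of two standard principles: multiplicity does not decrease under specialization, and a zero of finite multiplicity is isolated. None of these results is assumed below. What is new, to our knowledge, is the reduction of the critical equations to the form \eqref{eq:key}.
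\end{remark}

\section{Proof of Theorem~\ref{thm:main}}

We first reduce the theorem to a local statement. Expanding the exponents in \eqref{eq:mixture} gives
\begin{align}
\gm(\bm{x})=\sum_{i=1}^k a_ie^{g_i(\bm{x})},
\qquad
g_i(\bm{x})=\bm{b}_i^\top\bm{x}-\tfrac12\bm{x}^\top\bm{A}_i\bm{x},
\qquad a_i>0,\quad \bm{A}_i\succ0,
\label{eq:form}
\end{align}
so that $\nabla\gm(\bm{x})=\sum_i a_ie^{g_i(\bm{x})}(\bm{b}_i-\bm{A}_i\bm{x})$. Outside a large ball we have $\bm{x}^\top\nabla\gm(\bm{x})<0$, since every summand is negative. Hence the closed set $\Crit(\gm)$ is compact, and it suffices to show that each of its points is isolated.

Invertible affine changes of variables preserve the form \eqref{eq:form}. After a translation, the critical point under study is $\bm{0}$, so $\sum_i a_i\bm{b}_i=\bm{0}$. After a further linear change, the positive-definite matrix $\sum_i a_i\bm{A}_i$ is the identity. Put $y_i=1-e^{g_i(\bm{x})}$, which tends to $0$ as $\bm{x}\to\bm{0}$. At a critical point $\bm{x}$ near $\bm{0}$, the relations $-\nabla\gm(\bm{x})=\bm{0}$ and $g_i(\bm{x})-\log(1-y_i)=0$ read
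\begin{align}
\bm{x}+\sum_{i=1}^k a_iy_i(\bm{b}_i-\bm{A}_i\bm{x})=\bm{0},
\qquad
g_i(\bm{x})+\sum_{n\ge1}\frac{y_i^n}{n}=0\quad(i=1,\dots,k).
\label{eq:system}
\end{align}
It is thus enough to prove that $(\bm{x},\bm{y})=(\bm{0},\bm{0})$ is an isolated solution of \eqref{eq:system} in $\mathbb{R}^{d+k}$.

\medskip
Next we choose the prime. Let $S$ be the finite set consisting of the $a_i$ and the entries of the $\bm{b}_i$ and $\bm{A}_i$. We claim that there are an odd prime $p$ and a subring $R\subset\mathbb{R}$ such that, with $\lambda:=p^{1/(2p)}$,
\begin{align}
S\cup\{\lambda\}\cup\{1/m: m\in\mathbb{Z},\ p\nmid m\}\subset R,
\qquad
1/\lambda\notin R.
\label{eq:ring}
\end{align}
Indeed, let $T$ be a maximal subset of $S$, possibly empty, that is algebraically independent over $\mathbb{Q}$. Then $\mathbb{Z}[T]$ is a polynomial ring, and each $s\in S$ is a root of a polynomial over $\mathbb{Z}[T]$ with some leading coefficient $c_s\ne0$. Take an odd prime $p$ so large that it divides no $c_s$ in $\mathbb{Z}[T]$. Since $p$ is a prime element of $\mathbb{Z}[T]$, the set
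\[
R_0:=\{f/c: f,c\in\mathbb{Z}[T],\ p\nmid c\}
\]
is a ring, and $1/p\notin R_0$. The real roots of monic polynomials over $R_0$ form a ring $R$ \citep[Chapter~VII, \S1]{lang2002}, which contains $S$, $\lambda$, and $R_0$. If it contained $1/\lambda$, it would contain $1/p$. Multiplying a monic equation of degree $n$ for $1/p$ by $p^{n-1}$ would then give $1/p\in R_0$. This proves \eqref{eq:ring}.

\medskip
Now substitute $\bm{x}=\lambda\bm{u}$ and $\bm{y}=\lambda^2\bm{v}$ in \eqref{eq:system}, and divide the first equation by $\lambda$:
\[
\bm{u}+\lambda\sum_{i=1}^k a_iv_i(\bm{b}_i-\lambda\bm{A}_i\bm{u})=\bm{0},
\qquad
g_i(\lambda\bm{u})+\sum_{n\ge1}\frac{\lambda^{2n}}{n}v_i^n=0\quad(i=1,\dots,k).
\]
The coefficients of $g_i(\lambda\bm{u})$ lie in $\lambda R$, as $1/2\in R$. Writing $n=p^\ell m$ with $p\nmid m$, we have
\[
\frac{\lambda^{2n}}{n}=\frac{\lambda^{2(n-p\ell)}}{m}.
\]
This equals $1$ for $n=p$. For every other $n$ it lies in $\lambda R$, because $n>p\ell$: the inequality is clear if $\ell\le1$, and follows from $p^{\ell-1}\ge3^{\ell-1}>\ell$ if $\ell\ge2$. Hence, in the variables $\bm{z}=(\bm{u},\bm{v})$, the system is $h_1=\dots=h_{d+k}=0$, where the $h_j$ are real power series converging near $\bm{0}$ and
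\begin{align}
h_j\in z_j^{\nu_j}+\lambda R[[\bm{z}]],
\qquad
\nu_j:=
\begin{cases}
1,& j\le d,\\
p,& j>d.
\end{cases}
\label{eq:key}
\end{align}
Here $R[[\bm{z}]]$ denotes the ring of power series with coefficients in $R$.

\medskip
It remains to deduce from \eqref{eq:key} that $\bm{0}$ is isolated in the set $Z$ of common zeros of the $h_j$ near $\bm{0}$. Call a monomial $\bm{z}^\alpha$ \emph{reduced} if $\alpha_j<\nu_j$ for all $j$. There are $N:=p^k$ reduced monomials. For each multi-index $\alpha$ of total degree $|\alpha|\le N$, define
\[
E_\alpha:=
\begin{cases}
\bm{z}^\alpha,&\text{if $\bm{z}^\alpha$ is reduced},\\
(\bm{z}^\alpha/z_j^{\nu_j})\,h_j,&\text{otherwise, where $j$ is the first index with $\alpha_j\ge\nu_j$}.
\end{cases}
\]
By \eqref{eq:key}, $E_\alpha\in\bm{z}^\alpha+\lambda R[[\bm{z}]]$. Consider the square matrix whose $(\alpha,\beta)$ entry, for $|\alpha|,|\beta|\le N$, is the coefficient of $\bm{z}^\beta$ in $E_\alpha$. It is congruent to the identity modulo $\lambda R$, so its determinant lies in $1+\lambda R$. This determinant is nonzero, since $1/\lambda\notin R$.

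The Taylor polynomials of order $N$ of the $E_\alpha$ therefore span all real polynomials of degree at most $N$. Moreover, $E_\alpha$ vanishes on $Z$ whenever $\bm{z}^\alpha$ is not reduced. Consequently, every polynomial of degree at most $N$ agrees on $Z$ with a real linear combination of the $N$ reduced monomials, up to an error $O(\|\bm{z}\|_\infty^{N+1})$ as $\bm{z}\to\bm{0}$.

Fix $j$ and apply this to $1,z_j,\dots,z_j^N$. The resulting $N+1$ combinations of $N$ monomials are linearly dependent. Hence there is a nonzero univariate polynomial $q_j$ of degree at most $N$ such that
\[
q_j(z_j)=O(\|\bm{z}\|_\infty^{N+1})\qquad\text{on } Z.
\]
The lowest-order term of $q_j$ shows that $|t|^N=O(|q_j(t)|)$ as $t\to0$. Taking the maximum over $j$, we obtain a constant $C>0$ with
\[
\|\bm{z}\|_\infty^N\le C\|\bm{z}\|_\infty^{N+1}
\qquad\text{for all $\bm{z}\in Z$ near $\bm{0}$}.
\]
This inequality fails when $0<\|\bm{z}\|_\infty<1/C$, so $\bm{0}$ is isolated in $Z$. Thus $\Crit(\gm)$ is finite, and so is the set of modes, which it contains.
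\qed

\section{Conclusion}

Near any critical point of a Gaussian mixture, the rescaled critical equations reduce to $u_j=0$ and $v_i^p=0$ modulo a root of a suitable prime $p$. This congruence forces the point to be isolated, and compactness then gives finiteness for arbitrary dimensions, weights, means, and covariance matrices.

\section*{Declaration of AI use}

The proof was found, and this note was written, by an AI system.

\end{document}
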